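# Triangles in homogeneous sparse graphs come from communities or low-dimensional manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse random graph can owe its triangles to communities or, as Sansford et al. (2023) showed, to latent positions spread uniformly over a low-dimensional manifold. We prove that, when the nodes are statistically alike, there is no third explanation. We allow any latent space and any kernel, both changing arbitrarily with the number of nodes, and assume no metric, continuity or group action. Every local limit is, in exactly one way, a superposition of Erdős–Rényi noise, layers made of communities, and layers whose pieces are products of $\mathbb R^d$ with a compact set. The dimension is forced to be low: layers of dimension $d$ or more contribute at most $(3/4)^{d/2}$ to the clustering coefficient, and this exponential rate is sharp. A clustering coefficient above $3/4$ forces communities, and this constant is also sharp.

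## 1 INTRODUCTION

Graph representation learning describes each node by a latent position, with connection probabilities determined by pairs of positions. A basic test of such a description is whether it can produce many triangles while keeping degrees small. Seshadhri et al. (2020) proved that inner products in low dimension fail this test, and Chanpuriya et al. (2020) passed it using a different factorisation.

Sansford et al. (2023) found that inner products pass it too, if the positions lie on a low-dimensional manifold in an infinite-dimensional space. Their positions can be uniform on a circle, so that all nodes are alike and no grouping of them is distinguished. They concluded that triangles need not signal communities.

This leaves two known mechanisms for triangles, communities and manifolds, and no reason to think that there are only two. A latent space could be fractal or of very high dimension, and could change with the size of the graph. If such spaces explained triangles equally well, the examples above would give little support to manifold-based inference.

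This paper proves a converse: *in any sparse latent position model whose nodes are statistically alike, the triangles are generated by communities and by manifolds, whose dimension is controlled by the logarithm of the inverse clustering coefficient.* Our hypotheses concern only expected subgraph counts. The geometry is part of the conclusion, and is uniquely determined by the limiting law of the graph.

One obstacle is that the limit need not have a single latent geometry. A node can belong to several unrelated geometries at once, and homogeneity of the whole does not obviously pass to the parts. We separate these parts and show that each has a large locally compact group of symmetries. The solution of Hilbert's fifth problem then produces the manifold.

**Related work** Krioukov (2016) argued, from an approximate solution of a maximum-entropy problem, that homogeneous strong clustering leads to a geometric graph on the line, with clustering coefficient at most $3/4$. We give a rigorous form of the principle that clustering implies geometry, without assuming maximum entropy. Local limits of models with a given Euclidean geometry are studied by van der Hofstad et al. (2023).

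The closest mathematical precedent is the theorem of Lovász and Szegedy (2015) that the symmetry group of a graphon is compact, with orbits determined by rooted subgraph densities. That is a result about dense graphs, where neither superposition nor a noncompact geometry occurs. Our normalisation of subgraph counts corresponds to that of Frenkel (2018). We adapt the use of exchangeable arrays from Diaconis and Janson (2008), uniqueness arguments from Vershik (2002) and Borgs et al. (2010), and the idea of exchanging roots from Aldous and Lyons (2007).

Hilbert's fifth problem has been applied to combinatorial limits by Hrushovski (2012), Breuillard et al. (2012) and Benjamini et al. (2017). Those works start from a group or a transitive action, whereas here the group must be constructed.

## 2 CLASSIFYING SPARSE GRAPHS WITH HIGH TRIANGLE DENSITY

**Setup** For each $n$, let $(\mathcal Z_n,F_n)$ be a standard probability space and let $f_n:\mathcal Z_n^2\to[0,1]$ be symmetric and measurable. Draw $Z_1,\dots,Z_n$ independently from $F_n$. Given these, form the graph $\mathbf A^{(n)}$ by joining each pair $i<j$ independently with probability $f_n(Z_i,Z_j)$. Apart from self-loops, the infinite-dimensional random dot product graph (IRDPG) is the case $\mathcal Z_n\subset\ell^2$, $f_n(x,y)=\langle x,y\rangle$.

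Write $\mu_n=nF_n$. We assume sparsity in the form $\int f_n(x,y)\,d\mu_n(y)\le D$, for all $x$ and $n$ and some constant $D\ge1$.

A *motif* is a finite connected simple graph $H$, on $|H|$ vertices, with a root $o$. Setting $x_o=x$, let
$$t_n(H,x)=\int\prod_{uv\in E(H)}f_n(x_u,x_v)\prod_{v\ne o}d\mu_n(x_v).\tag{1}$$
Up to a factor tending to one, this is the expected number of labelled copies of $H$ rooted at a node with position $x$. Keeping only a spanning tree shows that $t_n(H,x)\le D^{|H|-1}$.

After passing to a subsequence, we may therefore assume that $t(H)=\lim\mathbb E\,t_n(H,Z_1)$ exists for every motif. This number does not depend on which vertex of $H$ is the root. Writing $\triangle$ for the triangle and $\wedge$ for the path with two edges, the limiting degree and clustering coefficient are
$$c=t(\text{edge}),\qquad \kappa=t(\triangle)/t(\wedge),$$
where we assume $c>0$. The expected number of triangles divided by $n$ tends to $t(\triangle)/6$, so high triangle density means $\kappa>0$.

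**Definition 1** (Homogeneity). The model is *homogeneous* if $\operatorname{Var}t_n(H,Z_1)\to0$ for every motif $H$.

A *kernel space* $(X,\mu,W)$ is a standard $\sigma$-finite measure space with a symmetric measurable $W:X^2\to[0,1]$ whose degrees $\deg(x)=\int W(x,y)\,d\mu(y)$ are bounded. It is *connected* if $W$ is not almost everywhere zero and $X$ cannot be split into two sets of positive mass with $W=0$ almost everywhere between them. It is *twin-free* if, outside a null set, distinct points have distinct rows $W_x=W(x,\cdot)\in L^2(\mu)$.

In a twin-free space we identify each point with its row, and $X$ with the closed support of the resulting measure on $L^2(\mu)$. This gives $X$ the metric $\|W_x-W_y\|_2$. An *isomorphism* is a bijection preserving measure and kernel, up to null sets, and a *symmetry* is an isomorphism of a space with itself. Symmetries act as isometries (Appendix A.2).

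**Definition 2** (Layer). A *layer* is a connected, twin-free kernel space in which almost every point lies in an orbit of positive mass under the symmetries. A *role* is a layer together with one such orbit. A *community* is a set of finite positive mass that every symmetry maps either to itself or to a disjoint set, up to null sets.

A block of a stochastic block model is a community. An interval of the line, under a translation-invariant kernel, is not, because it can be moved slightly. The definition thus formalises the symmetry argument of Sansford et al. (2023).

A *sample* of a role is a random graph on a base point $x$ in the chosen orbit and a Poisson process of intensity $\mu$, with edges drawn independently according to $W$. The *degree* of the role is $\deg(x)$.

**Definition 3** (Layered graph). Take $\lambda\ge0$ and a countable, possibly empty, list of roles with finite total degree. Repetitions are allowed, and a list containing one role of a layer must contain all its roles, up to isomorphism.

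Start from a root vertex. Attach to it, as base point, an independent sample of each entry of the list, and a Poisson$(\lambda)$ number of edges to new vertices. Repeat independently at every new vertex, except that a vertex created in a sample omits one entry matching the role it already occupies there. The *layered graph* is the connected component of the root.

Each node therefore has unrelated positions in several layers. The Poisson$(\lambda)$ edges are the local form of an Erdős–Rényi graph.

**Question** Which latent structures can give a homogeneous sparse graph high triangle density?

**Main result** Only communities and low-dimensional manifolds can. The first theorem produces the layers, the second describes their shape, and the third bounds their dimension.

**Theorem 4.** *For every homogeneous model there is a layered graph such that, for every $r$, the ball of radius $r$ about node 1 in $\mathbf A^{(n)}$ converges in distribution to the ball of radius $r$ about its root. The law of this limit determines $\lambda$, and determines the list of roles up to order and isomorphism.*

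**Theorem 5.** *Every layer has a dimension $d\in\{0,1,2,\dots\}$ with the following properties.*

*(a) Each connected component of an orbit of positive mass is homeomorphic to $\mathbb R^d\times C$, with $C$ compact. For every $\varepsilon>0$, collapsing suitable sets of diameter less than $\varepsilon$ turns it into a smooth homogeneous manifold.*

*(b) If $d=0$, each such orbit is partitioned into compact communities. If $d\ge1$, the layer contains no community.*

For the $j$th role on the list, with base point $x$, let $d_j$ be the dimension of its layer and let
$$\tau_j=\iint W(x,y)W(y,z)W(z,x)\,d\mu(y)\,d\mu(z).$$
Then $\kappa_k=\sum_{j:\,d_j\ge k}\tau_j/t(\wedge)$ is the clustering due to layers of dimension at least $k$.

**Theorem 6.** *In every homogeneous model,*
$$\kappa_0=\kappa,\qquad \kappa_1\le \tfrac34,\qquad \kappa_k\le\left(\tfrac34\right)^{k/2}\quad\text{for all }k.$$
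*The constant in the second statement and the exponential rate in the third cannot be improved.*

**Approach** We view the latent space from one node, weighting points by the cycles they share with it. This gives a limit determined by the counts of 2-connected motifs, whose connected components will be the layers. Since $t(H)$ does not depend on the root, almost every point of a component looks like the original node does in one of its countably many components. This forces orbits of positive mass. Bounded degrees make the symmetry group locally compact, and convolution inequalities on that group bound its dimension. All proofs are in the appendix.

**Example 1** Take the uniform distribution on a product of $d$ circles of circumference $n^{1/d}$, with $f_n(x,y)=\exp(-\|x-y\|^2/2)$. For $d=1$ this is the circle model of Sansford et al. (2023). There is one layer, $\mathbb R^d$, and $\kappa=3^{-d/2}$.

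If instead we join points at geodesic distance at most one, the layer is again $\mathbb R^d$. Now $\kappa=3/4$ for $d=1$, and $\kappa=(3/4)^{d/2+o(d)}$ as $d\to\infty$ (Dall and Christensen, 2002).

**Example 2** Give each node independent uniform positions on two circles of circumference $n$, and average the two Gaussian kernels. This is an IRDPG parametrised by a surface, but its limit has two layers, each of dimension one. Superposition is therefore needed in Theorem 4.

**Model assumptions** Homogeneity requires no symmetry at finite $n$. It holds, for instance, for the Gaussian kernel with uniform positions on a square of area $n$.

Bounded degree is only a normalisation. Suppose the edge density $\rho_n$ tends to zero, $n\rho_n\ge1$, and all expected degrees are $O(n\rho_n)$. Then the subgraph on $\lfloor1/\rho_n\rfloor$ nodes has bounded expected degrees, with the same latent space and the same $\kappa$.

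The explanation of triangles also holds when there are countably many types of node, with different degrees and different clustering.

**Theorem 7.** *Suppose $(t_n(H,Z_1))_H$ converges in distribution to a vector taking countably many values $t_s$, with probabilities $\pi_s>0$. Then each type $s$ has a countable list of roles such that, for every 2-connected motif $H$, $t_s(H)$ is the sum over that list of the expected number of labelled copies of $H$ rooted at the base point of a sample. Theorem 6 holds with $\kappa_k$ averaged over types with weights $\pi_s$.*

**Relation to graphon models** A fixed bounded graphon scaled by $1/n$ has $t(H)=0$ for every 2-connected $H$, so it has no layers. A dense graphon is a kernel space of finite mass, and a layer of finite mass is itself a community. Layers of positive dimension are seen in neither regime.

## 3 IMPLICATIONS

**The manifold hypothesis** Consider a homogeneous model with $\kappa>0$ and no communities. By Theorems 5 and 6, a proportion at least $1-\varepsilon$ of its triangles lie in layers whose dimension satisfies
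$$1\le d\le\frac{2\log\{1/(\varepsilon\kappa)\}}{\log(4/3)}.$$
A single layer with $\kappa=1/2$, for example, has $d\le4$. For inner product models, the geometry is realised by inner product representations.

**Proposition 8.** *Each layer of a homogeneous IRDPG has a map $\phi$ into a Hilbert space, with $W(x,y)=\langle\phi(x),\phi(y)\rangle$ almost everywhere, that maps each orbit of positive mass homeomorphically onto its image. If $d\ge1$, the kernel has infinite rank. Every role has $\tau_j>0$, so the list is empty if and only if $\kappa=0$.*

The construction of Sansford et al. (2023) combines an infinite-dimensional ambient space, a low-dimensional manifold and a uniform distribution. For homogeneous inner product models with triangles and no communities, all three are forced, layer by layer and orbit by orbit, up to the compact factor in Theorem 5.

**Triangles and community structure** The observation that triangles do not imply communities has an exact range of validity. For homogeneous models,
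$$\kappa>3/4\ \Longrightarrow\ \text{community structure},$$
and layers made of communities then contribute at least $\kappa-3/4$. Every value in $(0,3/4]$ occurs without communities: multiply the second kernel of Example 1, with $d=1$, by a constant in $(0,1]$.

**Local embedding** The dimension of a chosen parametrisation need not be the dimension seen by the graph, as Example 2 shows. The dimensions of the layers are identifiable from the limiting law of the graph at every positive constant degree, even when there is no giant component. They are therefore a well-defined target for local embedding methods.

## 4 DISCUSSION

For sparse graphs with statistically alike nodes, low-dimensional geometry is the only alternative to communities as a source of triangles.

The result has several limits. It is local and asymptotic, and gives no rate. Communities in Definition 2 may be small or heterophilic. The dimension $d$ counts only noncompact directions, and this is unavoidable: adding a coordinate on a sphere of any dimension, with a weak effect on the kernel, hardly changes $\kappa$.

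We do not treat a continuum of node types, or determine which lists of roles arise from finite models. For inner product models, Example 1 and Theorem 6 place the threshold for communities between $1/\sqrt3$ and $3/4$, and we leave its exact value open.

## References

Aldous, D. and Lyons, R. (2007). Processes on unimodular random networks. *Electron. J. Probab.*, 12.

Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.*, 102.

Benjamini, I., Finucane, H., and Tessera, R. (2017). On the scaling limit of finite vertex transitive graphs with large diameter. *Combinatorica*, 37.

Bollobás, B., Janson, S., and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 31.

Borgs, C., Chayes, J., and Lovász, L. (2010). Moments of two-variable functions and the uniqueness of graph limits. *Geom. Funct. Anal.*, 19.

Breuillard, E., Green, B., and Tao, T. (2012). The structure of approximate groups. *Publ. Math. IHÉS*, 116.

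Chanpuriya, S., Musco, C., Sotiropoulos, K., and Tsourakakis, C. (2020). Node embeddings and exact low-rank representations of complex networks. *NeurIPS*.

Cowling, M., Martini, A., Müller, D., and Parcet, J. (2019). The Hausdorff–Young inequality on Lie groups. *Math. Ann.*, 375.

Dall, J. and Christensen, M. (2002). Random geometric graphs. *Phys. Rev. E*, 66.

Diaconis, P. and Janson, S. (2008). Graph limits and exchangeable random graphs. *Rend. Mat. Appl.*, 28.

Frenkel, P. E. (2018). Convergence of graphs with intermediate density. *Trans. Amer. Math. Soc.*, 370.

Hrushovski, E. (2012). Stable group theory and approximate subgroups. *J. Amer. Math. Soc.*, 25.

Iwasawa, K. (1949). On some types of topological groups. *Ann. of Math.*, 50.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Krioukov, D. (2016). Clustering implies geometry in networks. *Phys. Rev. Lett.*, 116.

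Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lieb, E. H. and Loss, M. (2001). *Analysis*, 2nd edition. American Mathematical Society.

Lovász, L. and Szegedy, B. (2015). The automorphism group of a graphon. *J. Algebra*, 421.

Sansford, H., Modell, A., Whiteley, N., and Rubin-Delanchy, P. (2023). Implications of sparsity and high triangle density for graph representation learning. *AISTATS*. arXiv:2210.15277.

Satomi, T. (2023). Inequality on the optimal constant of Young's convolution inequality for locally compact groups and their closed subgroups. arXiv:2302.01084.

Seshadhri, C., Sharma, A., Stolman, A., and Goel, A. (2020). The impossibility of low-rank representations for triangle-rich complex networks. *Proc. Natl. Acad. Sci.*, 117.

van der Hofstad, R., van der Hoorn, P., and Maitra, N. (2023). Local limits of spatial inhomogeneous random graphs. *Adv. Appl. Probab.*, 55.

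Vershik, A. M. (2002). Classification of measurable functions of several variables and invariantly distributed random matrices. *Funct. Anal. Appl.*, 36.

Wu, J. and Yang, F. (2026). Sharp Young inequalities on locally compact groups. arXiv:2612.03250.

Yamabe, H. (1953). A generalization of a theorem of Gleason. *Ann. of Math.*, 58.

## A APPENDIX

### A.1 Technical details of the construction of layers

A *rooted kernel* $R=(X,\mu,W,w)$ is a kernel space with degrees at most $D$, together with a measurable $w:X\to[0,1]$ satisfying $\int w\,d\mu\le D$. The function $w$ gives the connection probabilities of an extra root point. The empty space is allowed, and isomorphisms must preserve $w$.

Define $t(H;R)$ as in (1), using $w$ for edges at the root and $W$ for the others. The *profile* $p(R)$ is the vector of $t(H;R)$ over 2-connected motifs, which by convention have at least three vertices. For these $H-o$ is connected, so profiles add over disjoint unions.

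Let $T$ be the integral operator of $W$. Its norm is at most $D$ on every $L^q(\mu)$. Put
$$h=\sum_{k\ge1}(2D)^{-k}T^kw,\qquad\text{so that}\qquad 0\le h\le1,\quad \int h\,d\mu\le D,\quad Th\le2Dh.\tag{2}$$
Thus $h(y)$ is a weighted sum over paths of length at least two from the root to $y$. By the last inequality, $W$ vanishes almost everywhere between $\{h>0\}$ and $\{h=0\}$. If $X$ is connected and $w\ne0$, then $\int Tw=\int w\deg>0$, so $h>0$ almost everywhere.

Let $H$ be 2-connected and $v\ne o$. Some cycle passes through $o$ and $v$, with arcs of lengths $a\ge1$ and $b\ge2$. Keep only this cycle and a forest joining the remaining vertices to it. The contribution to $t(H;R)$ from $\{h(x_v)\le\varepsilon\}$ is then at most
$$D^{|H|}\int_{\{h\le\varepsilon\}}(T^{a-1}w)(T^{b-1}w)\,d\mu\le C_H\varepsilon,\tag{3}$$
because $T^{b-1}w\le(2D)^{b-1}h$. Here $C_H$ depends only on $H$ and $D$.

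Call $R$ *reduced* if it is twin-free and $h>0$ almost everywhere. Any $R$ can be reduced without changing its profile or increasing any $t(H;R)$, in two steps.

First delete $\{h=0\}$, using (3) with $\varepsilon=0$. Next let $\mathcal G$ be the $\sigma$-field generated by $x\mapsto W_x$. The function $h$ is positive, integrable and a bounded linear functional of the row, so $\mu$ is $\sigma$-finite on $\mathcal G$. If $P$ is conditional expectation on $\mathcal G$, then $T=PT$, and hence $T=PTP$ by symmetry. So $W$ is almost everywhere a function of the two rows. Identify points with equal rows and replace $w$ by $Pw$. No count changes, since each variable occurs in at most one factor $w$.

A reduced kernel has positive degree almost everywhere. It therefore splits into countably many connected components (Bollobás et al., 2007, Lemma 5.17, applied to an equivalent probability measure). Each component, with the restriction of $w$, is reduced.

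**Lemma 9.** *For every sequence of rooted kernels $R_n$ there is a reduced $R$ such that, along a subsequence, $p(R_n)\to p(R)$ coordinatewise and $t(H;R)\le\liminf t(H;R_n)$ for every motif $H$.*

*Proof.* We may assume that $m_n=\int h_n^2\,d\mu_n$ converges to some $m\in[0,D]$. For 2-connected $H$, (3) and a spanning tree of $H-o$ give
$$t(H;R_n)\le C_H\varepsilon+D^{|H|}m_n/\varepsilon^2.$$
If $m=0$, we can therefore take $R$ empty.

Suppose $m>0$. Sample $y_1,y_2,\dots$ independently from $\nu_n=h_n^2\mu_n/m_n$. Record the labels $(h_n(y_i),w_n(y_i))$ and conditionally independent edges with probabilities $W_n(y_i,y_j)$. Along a subsequence this array converges in distribution. The limit is jointly exchangeable, and its subarrays on disjoint index sets are independent.

By the Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7), the limit is generated in the same way from Lebesgue measure $\nu$ on $X=[0,1]$, labels $(\bar h,w)$ and a kernel $W$. Since $\nu_n(h_n\le\varepsilon)\le\varepsilon D/m_n$, we have $\bar h>0$ almost everywhere. Set $\mu=m\bar h^{-2}\nu$.

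Take $\varepsilon>0$ with $\nu(\bar h=\varepsilon)=0$. The weight $s^{-2}\mathbf 1\{s>\varepsilon\}$ is bounded and almost surely continuous at $s=\bar h$. Hence, for every motif,
$$t\big(H;R_n|_{\{h_n>\varepsilon\}}\big)\to t\big(H;R|_{\{\bar h>\varepsilon\}}\big).$$
For the same reason, the $k$th moment under $\nu$ of $\int_{\{\bar h>\varepsilon\}}W(\cdot,z)\,d\mu(z)$ is a limit of numbers at most $D^k$.

Now let $\varepsilon\to0$. The degrees are at most $D$ outside a null set, which we discard. Monotone convergence gives the stated inequality, including $\int w\,d\mu\le D$, and (3) gives convergence of the profiles. Finally, reduce $R$. ∎

**Lemma 10.** *Reduced rooted kernels with the same profile are isomorphic.*

*Proof.* Let $R$ and $R'$ have the same profile, and use a common $D$. The number $m=\int h^2d\mu$ is a series in cycle counts, so $m=m'$. If $m=0$, both spaces are empty.

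Otherwise sample $y_1,y_2,\dots$ independently from $\nu=h^2\mu/m$, identifying points with rows. Record $h(y_i)$, the inner products $\langle y_i,y_j\rangle$ for $i\neq j$, and conditionally independent Bernoulli variables $b_i$ and $B_{ij}$ with means $w(y_i)$ and $W(y_i,y_j)$.

Consider a mixed moment involving the indices $1,\dots,N$. Expanding $h$ writes it as $m^{-N}$ times a series in counts $t(J;R)$, with nonnegative coefficients not depending on $R$. In $J$, each vertex $i$ is joined to the root by at least two paths, coming from the density $h^2$. Further powers of $h$ add paths, inner products add paths of length two, and Bernoulli variables add single edges.

Thus $J$ is simple, has minimum degree at least two, and has no cut vertex except possibly the root. It is a union of 2-connected motifs glued at the root, so $t(J;R)$ is a product of entries of the profile. The two bounded arrays therefore have the same moments and the same law. Couple them to be equal.

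We next recover the norms. Almost surely each $y_i$ is the limit of a sequence $y_{j_1},y_{j_2},\dots$ with distinct indices. The mean of $y'_{j_1},\dots,y'_{j_N}$ has squared norm tending to $\|y_i\|^2$, since the diagonal terms contribute $O(1/N)$. Its inner product with $y_i'$ has the same limit. The Cauchy–Schwarz inequality gives $\|y'_i\|\ge\|y_i\|$, and equality follows by symmetry.

So $y_i\mapsto y_i'$ is an isometry between dense sets, and extends to an isometry $\theta$ of $X$ onto $X'$. By the strong laws for averages and U-statistics, almost surely
$$\frac1N\sum_{i\le N}\delta_{y_i}\to\nu,\qquad \frac1N\sum_{i\le N}b_i\delta_{y_i}\to w\nu,\qquad \frac1{N^2}\sum_{i\ne j\le N}B_{ij}\delta_{(y_i,y_j)}\to W\,\nu\otimes\nu$$
weakly, and likewise for $R'$. Hence $\theta$ preserves $\nu$, $w$ and $W$. It preserves the continuous function $h$, and so also $\mu=mh^{-2}\nu$. ∎

### A.2 The symmetry group

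Let $(X,\mu,W)$ be connected and twin-free. A symmetry $g$ induces a unitary operator $U_gu=u\circ g^{-1}$, which commutes with $T$ and maps $W_x$ to $W_{gx}$ for almost every $x$. So $U_g$ preserves $X\subset L^2(\mu)$ and its measure. We take its restriction to $X$ as the everywhere-defined version of $g$. With the topology of pointwise convergence, these isometries form a second countable metrisable group $G$, acting continuously on $X$.

**Lemma 11.** *The group $G$ is locally compact. For nonzero $x\in X$, the stabiliser $G_x$ is compact, and the orbit $Gx$ is closed and homeomorphic to $G/G_x$. On this orbit, $\mu$ is a multiple, possibly zero, of the image of left Haar measure.*

*Proof.* Let $v\in L^2(\mu)$ and $\delta>0$. Since $\int\langle z,v\rangle^2d\mu(z)=\|Tv\|^2$,
$$\mu\{z:\langle z,v\rangle\ge\delta/2\}<\infty.\tag{4}$$
For $x\in X$, sufficiently small balls of a common radius about the points of $\{gx:\langle gx,v\rangle\ge\delta\}$ lie in the set in (4), and all have the same positive mass. This part of the orbit is therefore totally bounded.

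We claim that $\{g:\langle gx,v\rangle\ge\delta\}$ is compact. Given a sequence $g_n$ in it, pass to a subsequence along which $U_{g_n}$ converges in the weak operator topology, to $V$ say. Then $Vx\neq0$. For any $z\in X$ with $Vz\ne0$, total boundedness with $v=Vz$ shows that $g_nz\to Vz$ in norm.

If instead $Vz=0$, then for every $k\ge0$,
$$\langle T^kx,z\rangle=\langle T^kg_nx,g_nz\rangle\to0,$$
because $g_nx$ converges in norm and $g_nz\to0$ weakly. The function (2) for the root $w=x$ therefore vanishes on such points. By connectedness they form a null set. So $g_n$ converges pointwise on a dense set, and hence on all of $X$.

Since $\langle g_n^{-1}Vx,x\rangle\to\|x\|^2>0$, the same argument applies to a further subsequence of the inverses. Thus $V$ restricts to a bijective isometry of $X$. Fatou's lemma, applied in both directions, shows that it preserves the mass of open sets. It then preserves $\mu$, which is locally finite away from zero by (4).

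It also preserves $\langle z,Tz'\rangle$, the kernel of $T^3$. Its induced unitary operator commutes with $T^3$, and therefore with the self-adjoint cube root $T$. So $V$ is a symmetry, which proves the claim.

Taking $v=x$ and $\delta=\|x\|^2/2$ gives a compact neighbourhood of the identity containing $G_x$. If $g_nx\to z$, the claim with $v=z$ gives a convergent subsequence of $g_n$. So the orbit is closed and homeomorphic to $G/G_x$. The last assertion is the uniqueness of invariant Radon measures on $G/G_x$. ∎

### A.3 Proof of the decomposition in Theorem 7

The following lemma turns statistical likeness into symmetry.

**Lemma 12.** *Let $R_s$ be countably many reduced rooted kernels with a common bound $D$, and let $\pi_s>0$ sum to one. Suppose $\sum_s\pi_st(H;R_s)$ does not depend on the root of $H$, for every 2-connected $H$. Then every component of every $R_s$ is a layer, and the restriction of $w_s$ to it is a point in an orbit of positive mass. Every role of that layer arises in this way from a component of some $R_{s'}$.*

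*Proof.* Put the finite measure $M=\sum_s\pi_sh_s^2\mu_s$ on the disjoint union of the spaces. For a point $y$, let $X(y)$ be its component, and suppress the index $s$. Define
$$\alpha(y)=p(X(y),w),\qquad \beta(y)=p(X(y),W_y).$$
These describe the same component as seen from the root and from $y$. We show that they have the same distribution under $M$.

Let $h_y$ be the function (2) for the root $W_y$. For almost every $y$, it is positive almost everywhere on $X(y)$ and zero elsewhere. Put $q_k(u)=1-(1-u)^k$. For 2-connected $H$, define:

- $\alpha_k(y)(H)$, the integral for $t(H)$ with root function $w$ and an extra factor $\prod_{v\ne o}q_k(h_y(x_v))$;
- $\beta_k(y)(H)$, the integral with root function $W_y$ and an extra factor $\prod_{v\ne o}q_k(h(x_v))$.

Both integrals are over the whole space containing $y$. By monotone convergence, $\alpha_k\to\alpha$ and $\beta_k\to\beta$ almost everywhere.

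Expand a mixed moment $\int\prod_l\alpha_k(y)(H_l)\,dM(y)$ using (2). We obtain a series indexed by simple graphs $J$ with two marked vertices $a$ and $b$. In $J$:

- the motifs $H_l$ are glued at their roots, forming $a$;
- two paths join $a$ to $b$, coming from the density $h^2$;
- each other vertex of each $H_l$ is joined to $b$ by at least one path, because $q_k(0)=0$.

All these paths have length at least two and have their own interior vertices. The series converges absolutely, since taking absolute coefficients replaces $q_k(u)$ by the bounded function $(1+u)^k-1$.

Each $J$ is 2-connected. After deleting $a$, everything is joined to $b$, and conversely. After deleting any other vertex, $a$ is still joined to $b$ and everything is joined to one of them.

The term indexed by $J$ is a coefficient times $\sum_s\pi_st(J;R_s)$, with $J$ rooted at $a$. The corresponding moment of $\beta_k$ is the same series with $J$ rooted at $b$. By hypothesis the two are equal. The coordinates are bounded, so $\alpha_k$ and $\beta_k$ have the same distribution, and hence so do $\alpha$ and $\beta$.

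Now $\alpha$ is constant on each of countably many components, all of positive $M$-mass. So $\beta$ takes the same countably many values almost everywhere, each on a set of positive mass. By Lemma 10, two points of a component with the same value of $\beta$ lie in one orbit. Each component is therefore covered, up to a null set, by countably many orbits, and is a layer.

Every value of $\alpha$ is the value of $\beta$ on an orbit of positive mass, and conversely. Lemma 10 turns these equalities of profiles into the required isomorphisms. ∎

Under the hypothesis of Theorem 7, each $t_s$ is an atom of the limiting law. So there are points $x_n$ with $t_n(H,x_n)\to t_s(H)$ for all $H$. Apply Lemma 9 to $(\mathcal Z_n,\mu_n,f_n,f_n(x_n,\cdot))$. This gives a reduced $R_s$ with
$$t(H;R_s)\le t_s(H)\quad\text{for every motif, with equality if }H\text{ is 2-connected}.\tag{5}$$
Since $\sum_s\pi_st_s(H)=t(H)$ does not depend on the root, Lemma 12 applies. The rooted components of $R_s$ form the list for type $s$, and additivity of profiles gives the decomposition. The bounds on $\kappa_k$ are proved in Section A.6. ∎

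### A.4 Proof of Theorem 4

A homogeneous model has one type. Take the kernel $R$ and the list from Section A.3. By (5), the total degree of the list is $t(\text{edge};R)\le c$. Set $\lambda=c-t(\text{edge};R)$. By Lemma 12, these data define a layered graph.

For a rooted graph, let $N(H)$ be the number of injective homomorphisms from $H$ that preserve the root. We compare its expectations in the two models.

*The finite graphs.* With node 1 as root, $\mathbb EN(H)\le D^{|H|-1}$ and $\mathbb EN(H)\to t(H)$. If $H$ consists of $H_1$ and $H_2$ glued at a vertex, root all three there. Then $t_n(H,x)=t_n(H_1,x)\,t_n(H_2,x)$, so homogeneity gives $t(H)=t(H_1)t(H_2)$. Hence
$$t(H)=\prod_Bt(B),\tag{6}$$
where $B$ ranges over the blocks of $H$, that is, its bridges and maximal 2-connected subgraphs.

*The layered graph.* The samples and the extra Poisson edges are glued in a tree, so each block of a copy of $H$ lies in just one of them. Remove an end block $B$, attached at $v$ to a remainder $H'$ that contains the root.

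In an extension of a copy of $H'$, the block $B$ lies either in a piece attached at the image of $v$, or in the sample that created that vertex. In the second case it avoids the base point of that sample, which the copy of $H'$ already uses. These possibilities account for each entry of the list exactly once.

By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), expected sums over distinct Poisson points are integrals against the intensity. Integrating out $B-v$ therefore gives the factor
$$t(B;R)+\lambda\mathbf 1\{B\text{ is an edge}\}=t(B),$$
whatever the position of $v$. By induction and (6), $\mathbb EN(H)=t(H)$.

*Convergence.* Let $F$ be a finite rooted graph of radius at most $r$. The ball of radius $r$ is isomorphic to $F$ exactly when there is an induced rooted copy of $F$ whose vertices at distance less than $r$ from the root have no outside neighbours. There are then $|\mathrm{Aut}(F)|$ such labelled copies.

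Express each required non-edge by a factor $1-A_{uv}$ and expand. The probability of the event becomes a series in the numbers $\mathbb EN(H)$, with coefficients depending only on $F$ and $r$. The terms with $k$ outside vertices have total absolute value at most $C_F(2^{|F|}D)^k/k!$. Dominated convergence proves the convergence of balls.

*Uniqueness.* For any layered graph, the disjoint union of the listed roles, rooted at their base points, is a reduced rooted kernel. Its degrees are bounded by the total degree of the list. Its profile is $(\mathbb EN(H))_H$ over 2-connected motifs, and so is determined by the law of the graph. Lemma 10 determines the union, and hence its components. The expected degree then determines $\lambda$. ∎

### A.5 Proof of Theorem 5

Let $G$ be the symmetry group of the layer and $G^0$ its identity component. We use the following structure theorem for connected locally compact groups (Iwasawa, 1949, Theorem 13; Yamabe, 1953).

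> Every neighbourhood of the identity of $G^0$ contains a compact normal subgroup $N$ such that $G^0/N$ is a Lie group. Every compact subgroup lies in a maximal compact subgroup $K$, and these are all conjugate. There are closed subgroups $L_1,\dots,L_d\cong\mathbb R$ such that multiplication $L_1\times\dots\times L_d\times K\to G^0$ is a homeomorphism.

Define the dimension of the layer to be this $d$. It equals the dimension of $G^0/N$ minus that of a maximal compact subgroup of $G^0/N$.

*(a)* By Lemma 11, an orbit is $G/G_x$ with $G_x$ compact. The space $G/(G^0G_x)$ is totally disconnected, so the component of $x$ is $G^0x$. Choosing $K\supset G^0\cap G_x$ gives
$$G^0x\cong\mathbb R^d\times K/(G^0\cap G_x).$$
The $N$-orbits in $G^0x$ are isometric to $Nx$, whose diameter is less than $\varepsilon$ for small $N$. Collapsing them leaves a homogeneous space of the Lie group $G^0/N$.

*(b)* If $d=0$, then $G^0$ is compact. By van Dantzig's theorem for $G/G^0$, the group $G$ has a compact open subgroup. This subgroup has finitely many conjugates under the compact group $G_x$. Let $U$ be their intersection. Then $G_xU$ is a compact open subgroup containing $G_x$. The translates of $G_xUx$ partition the orbit into compact, relatively open sets, which are communities.

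Conversely, let $B$ be a community and put $\psi(g)=\mu(gB\cap B)$. By Lemma 11, $\psi$ is a uniformly convergent sum of multiples of functions $|gB_i\cap B_i|$, where the sets $B_i\subset G$ have finite Haar measure. So $\psi$ is continuous and vanishes at infinity. It takes only the values $0$ and $\mu(B)$, so it equals $\mu(B)$ on $G^0$. Hence $G^0$ is compact and $d=0$. ∎

### A.6 Proof of Theorem 6

Put $\gamma_1=3/4$ and $\gamma_d=(3/4)^{d/2}$ for $d\ne1$. This sequence is nonincreasing. We first show that, for measurable $a,b,e:G\to[0,1]$ and left Haar measure,
$$\iint abe\le\frac{\gamma_d}3\iint(ab+be+ea),\tag{7}$$
where the functions are evaluated as $a(y)$, $b(y^{-1}z)$ and $e(z)$.

*The constant $(3/4)^{d/2}$.* Let $\chi$ be the modular function, so that $\int b(u^{-1})\,du=\int b\chi^{-1}$. The sharp form of Young's inequality states that
$$\|a*(b\chi^{1/3})\|_3\le(\sqrt3/2)^d\,\|a\|_{3/2}\|b\|_{3/2}.\tag{8}$$
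For $\mathbb R^d$ this is due to Beckner (1975). The best constant for $G$ is at most that for $G^0$ (Satomi, 2023, Theorem 1.2), which is at most that for $G^0/N$ (Cowling et al., 2019, Proposition 2.2). For connected Lie groups, (8) is due to Satomi (2023, Corollary 1.3) when the semisimple part has finite centre, and to Wu and Yang (2026, Theorem 1.1) in general.

Apply Hölder's inequality, then (8) to $b\chi^{-1/3}$, then the bound $u^{3/2}\le u$ on $[0,1]$ and the Cauchy–Schwarz inequality. This gives
$$\iint abe\le\left(\tfrac34\right)^{d/2}\Big(\int a\Big)^{2/3}\Big(\int e\Big)^{2/3}\Big(\int b\Big)^{1/3}\Big(\int b\chi^{-1}\Big)^{1/3}.$$
The product of integrals is the geometric mean of $\iint ab$, $\iint be$ and $\iint ea$. Bounding it by their arithmetic mean proves (7) for $d\neq1$.

*The constant $3/4$.* First take $G=\mathbb R$, and let $A,B,E$ be the integrals of $a,b,e$. By the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), we may assume that all three functions are symmetric and decreasing. The convolution of any two then has the same property. So replacing each function in turn by the indicator of a centred interval, with the same integral, cannot decrease $\iint abe$.

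For intervals whose lengths satisfy the triangle inequalities, the integral is
$$\tfrac14\,(2AB+2BE+2EA-A^2-B^2-E^2).$$
If instead, say, $E\ge A+B$, it is $AB$. In both cases it is at most $(AB+BE+EA)/4$.

When $d\ge1$, the group $G$ has a closed subgroup $L\cong\mathbb R$. A Borel cross-section of the cosets $Ly$ expresses left Haar measure as the product of Lebesgue measure on $L$ and a measure on the cross-section. Write $y=uy'$ and $z=vz'$ with $u,v\in L$. For fixed $y'$ and $z'$, the three factors are functions of $u$, $u^{-1}v$ and $v$. Apply the inequality on $\mathbb R$ and integrate over $y'$ and $z'$. This completes the proof of (7).

*Transfer to a layer.* Let $x$ be the base point of role $j$, and choose a point $x_i$ in each orbit of positive mass. Points are rows, and hence functions on $X$. For each pair $i,l$, apply (7) to
$$a(y)=x(yx_i),\qquad b(u)=x_i(ux_l),\qquad e(z)=x(zx_l).$$
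Here $b(y^{-1}z)=W(yx_i,zx_l)$ almost everywhere. Summing over $i$ and $l$, with the multiples of Haar measure from Lemma 11, gives
$$\tau_j\le\frac{\gamma_{d_j}}3\Big\{\deg(x)^2+2\int W(x,y)\deg(y)\,d\mu(y)\Big\}.$$

The braces count the path $\wedge$ within this component, once for each of its three possible roots. Sum over the roles with $d_j\ge k$, use (5), and average over types. Each choice of root contributes at most $t(\wedge)$, so $\kappa_k\le\gamma_k$. The identity $\kappa_0=\kappa$ is (5) for the triangle. This also completes the proof of Theorem 7.

*Sharpness.* For both kernels of Example 1, the motif counts converge to those of the corresponding translation-invariant kernel on $\mathbb R^d$. That space is connected and twin-free, translations act transitively on it, and its row metric induces the usual topology. By Lemma 10 it is the only layer.

Let $d'$ be its dimension in the sense of Theorem 5. A nonzero translation lies in no compact subgroup, so translations act freely on $G^0/K\cong\mathbb R^{d'}$. Hence $d\le d'$. Theorem 5(a) embeds $\mathbb R^{d'}$ in $\mathbb R^d$, so $d'=d$.

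For the threshold kernel, $\kappa=\mathbb P(\|U-U'\|\le1)$, where $U$ and $U'$ are independent and uniform on the unit ball. This equals $3/4$ for $d=1$. In general the event holds whenever the angle between $U$ and $U'$ is at most $\pi/3$, which has probability $(\sin\frac\pi3)^{d+o(d)}=(3/4)^{d/2+o(d)}$. ∎

### A.7 Proof of Proposition 8

In the proof of Lemma 9, the operators of $W_n$ on $L^2(\nu_n)$ are positive semidefinite. Their traces of powers $k\ge3$ are cycle densities, and so converge. The eigenvalues $\xi_i$ of the limit therefore satisfy $\sum_i\xi_i^3q(\xi_i)^2\ge0$ for every polynomial $q$. By uniform approximation, none is negative. Positivity survives the change of measure and the reduction, so $T\ge0$ on each layer.

Let $B$ have finite mass. Compressed to the functions constant on a finite partition of $B$, the operator $T$ has trace at most $\mu(B)$, because $W\le1$. Refining the partition shows that $\mathbf 1_BT\mathbf 1_B$ is trace class, so $\mathbf 1_BT^{1/2}$ is Hilbert–Schmidt.

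Thus $T^{1/2}$ has a kernel whose rows $\phi(x)$ lie in the closure of the range of $T$, which is also the closed span of $X$. Almost everywhere,
$$W(x,y)=\langle\phi(x),\phi(y)\rangle,\qquad T^{1/2}\phi(x)=x.$$
The second equation determines $\phi(x)$, and extends $\phi$ to every point of an orbit of positive mass by $\phi(gx)=U_g\phi(x)$. The representation $U_g$ is strongly continuous on the closed span of $X$, so $\phi$ is continuous on the orbit. Its inverse is the continuous map $T^{1/2}$.

If $d\ge1$, an orbit is closed, bounded and noncompact, so the rows span an infinite-dimensional space. Finally, $\tau_j=\langle x,Tx\rangle>0$, since $x\neq0$ lies in the closure of the range of $T\ge0$. ∎

### A.8 Details of Example 2

Expand (1) by assigning each edge of $H$ to one of the two circles, giving edge sets $E_1$ and $E_2$. Let $r(E)$ be the number of edges in a spanning forest of $E$. The corresponding term is $O\big(n^{|H|-1-r(E_1)-r(E_2)}\big)$.

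The cycle matroid of a 2-connected graph is connected, so $r(E_1)+r(E_2)\ge|H|$ unless one of the sets is empty. Only the two terms using a single circle therefore survive. The profile is twice that of $\mathbb R$ with kernel $\frac12\exp\{-(x-y)^2/2\}$, and Lemma 10 identifies the list as two copies of this role.
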